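# Which Regularizers Can the Primal-Dual Frank-Wolfe Algorithm Handle with Constant Step-sizes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual Frank-Wolfe (PDFW) algorithm of Ongie, Murthy, Balzano and Fessler with a constant primal step-size, and ask which convex regularizers it can handle. We show that convexity is not enough: there is a norm on $\mathbb R^7$ for which the cost stays bounded away from its minimum. In contrast, with over-relaxation $\theta\ge1/2$, the algorithm converges for every Lipschitz convex regularizer that is tame to first order. This class includes isotropic total variation, nuclear-norm penalties, total generalized variation, and sums of arbitrary Lipschitz convex scalar potentials. Some over-relaxation is necessary, since for $\theta\le1/4$ the algorithm can fail on the absolute value.

## I. Introduction

Proximal splitting methods for image reconstruction, such as that of Chambolle and Pock [2], keep a dual variable that can be much larger than the image. The PDFW algorithm [1] avoids this cost by taking one Frank-Wolfe step in that variable. The convergence theorem in [1], based on [3], assumes a vanishing primal step-size, no over-relaxation, and bounded iterates. The better experimental results there use a constant step-size with over-relaxation, and convergence of that scheme is left open. Guarantees for related hybrids rely on vanishing multiplier steps, growing penalties, away steps, or inner loops [4]–[7].

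The algorithm is derived in [1] for an $\ell^1$ penalty, with the remark that other convex potentials can be used. In fact its update needs only a subgradient, so it makes sense for any Lipschitz convex regularizer. This paper asks whether the choice of regularizer affects convergence of the constant step-size scheme.

It does. We prove convergence for a class that covers the usual Lipschitz convex imaging penalties, including those with curved sets of non-differentiability. We assume neither full column rank of the measurement matrix nor bounded iterates. The difficulty is that oscillation across a kink can supply energy at the same rate as the algorithm removes it. We show that for a tame regularizer this supply averages out.

Finally, we construct a norm for which it does not average out. To our knowledge, both the convergence theorem for non-polyhedral regularizers and this counterexample are new.

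## II. Problem Formulation

We consider
$$
\min_{x\in\mathbb R^n}F(x):=f(x)+R(x),\qquad f(x)=\tfrac12\|Ax-b\|_W^2, \tag{1}
$$
where $W\succ0$ and $R$ is convex and $G$-Lipschitz. We assume the set $\mathcal X^*$ of minimizers is nonempty and bounded, so $F$ has bounded sublevel sets.

**Algorithm 1 (PDFW [1] with constant step-sizes).** Choose $\tau,\sigma>0$ and $\theta\in[0,1]$. Set $\bar x_0=x_0$, $z_0=0$, $t_0=0$ and $\alpha_k=2/(k+2)$. For $k\ge0$, choose $g_k\in\partial R(\bar x_k)$ and set
$$
\begin{aligned}
t_{k+1}&=\big(t_k+\sigma W(A\bar x_k-b)\big)/(1+\sigma),\\
z_{k+1}&=(1-\alpha_k)z_k+\alpha_kg_k,\\
x_{k+1}&=x_k-\tau(A^Tt_{k+1}+z_{k+1}),\\
\bar x_{k+1}&=x_{k+1}+\theta(x_{k+1}-x_k).
\end{aligned}
$$

If $R$ is a norm, $g_k$ is the Frank-Wolfe search direction over the dual ball. For $R(x)=\lambda\|Dx\|_1$, the choice $g_k=\lambda D^T\operatorname{sign}(D\bar x_k)$ recovers the update in [1].

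With $H=A^TWA$, we assume throughout that
$$
(1+2\theta)\,\tau\sigma\|H\|<4+2\sigma. \tag{2}
$$
This holds for scheme (S2) of [1], where $\theta=1$ and $\tau\sigma\|H\|\le1$.

Below, *definable* refers to a fixed o-minimal expansion of the real field [8]. The reader may take it to mean semialgebraic. We call $R$ **tame to first order** if for each $x^\circ$ there is a definable function $R^\circ$ such that the Lipschitz constant of $R-R^\circ$ on a ball about $x^\circ$ tends to zero with the radius. This class is closed under sums and contains:

- Every definable $R$. Isotropic total variation, sums of nuclear or spectral norms of linear transforms, and total generalized variation are all semialgebraic.
- Every differentiable convex $R$, with $R^\circ$ linear.
- Every $\phi(\langle d,x\rangle)$ with $\phi:\mathbb R\to\mathbb R$ convex. Take $R^\circ$ piecewise linear, using the two one-sided slopes of $\phi$ at $\langle d,x^\circ\rangle$.

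The last case covers all the separable regularizers of [1] with Lipschitz potentials.

We use two published facts.

**(O1)** Definability is preserved by algebraic operations, composition, suprema and limits in a real variable. A definable function of one variable is eventually monotone [8].

**(O2)** If $X\subset\mathbb R^a\times\mathbb R^{a'}$ is definable, $c_k\in\mathbb R^{a'}$, and $\mathcal U$ is an ultrafilter on $\mathbb N$, then $\{x:\{k:(x,c_k)\in X\}\in\mathcal U\}$ is definable. This is the Marker–Steinhorn theorem that types over $\mathbb R$ are definable [9]. Applied to epigraphs, it shows that a finite pointwise ultralimit of functions from one definable family is definable.

## III. Convergence of the Primal-Dual Frank-Wolfe Algorithm

Write $\Delta a_k=a_k-a_{k-1}$. Let $P$ be the orthogonal projector onto $\ker A$, let $Q=I-P$, and let $H^+$ be the pseudoinverse of $H$. Put $x_{-1}=x_0$, $v_k=\Delta x_k$ and $w_k=\nabla f(\bar x_k)$. Note that $\|g_k\|,\|z_k\|\le G$.

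### A. Measured and unmeasured components

Since $PA^T=0$, we have $Pv_k=-\tau Pz_k$. The update of $z_k$ then gives
$$
P\big[(k+2)x_{k+1}-2(k+1)x_k+kx_{k-1}\big]=-2\tau Pg_k. \tag{3}
$$
The measured component moves only $O(\alpha_k)$ per iteration.

**Lemma 1.** *The sequences $Qx_k$ and $y_k:=(w_k+Qz_{k+1})/\alpha_k$ are bounded, and*
$$
Q\Delta\bar x_k=\alpha_kr_k+O(\alpha_k^2),\qquad r_k:=H^+(\Delta y_k-g_k-w_k). \tag{4}
$$

*Proof.* Eliminating $t_k$ gives
$$
(1+\sigma)v_{k+1}-v_k+\tau\sigma w_k=-\tau\big((1+\sigma)z_{k+1}-z_k\big). \tag{5}
$$
Along an eigenvector of $\tau\sigma H$ with eigenvalue $\kappa>0$, this is a linear recursion for $x_k$ with characteristic polynomial
$$
\chi(\zeta)=(1+\sigma)\zeta^2-\big(2+\sigma-\kappa(1+\theta)\big)\zeta+1-\kappa\theta.
$$
By (2), $\chi(1)>0$, $\chi(-1)>0$ and $|\chi(0)|<1+\sigma$. Both roots therefore lie in the open unit disc, so an input of size $O(k^{-a})$, $a\ge0$, produces an output of that size.

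The right side of (5) is bounded and has increments $O(\alpha_k)$. Hence $Qx_k$ is bounded and $Qv_k=O(\alpha_k)$. By (5), $y_k$ is bounded. Finally,
$$
\Delta(\alpha_ky_k)=H\Delta\bar x_k+\alpha_kQ(g_k-z_k),
$$
and $Qz_k=-w_k+O(\alpha_k)$. This gives (4). ∎

### B. Energy estimate

Magnify the regularizer around the current query point:
$$
\psi_k(q)=\big(R(\bar x_k+\alpha_kq)-R(\bar x_k)\big)/\alpha_k.
$$
For $0<M<\infty$, define the bounded sequence
$$
e_k^M=\langle g_k+w_k,r_k\rangle+\tfrac\tau2\|Pg_k\|^2-\tau\theta\langle Pg_k,g_{k-1}\rangle-\beta_k^M, \tag{6}
$$
where $\beta_k^M=\max_{\|q\|\le M}\{\langle g_k,q\rangle-\psi_{k-1}(q)\}$.

Fix $x^*\in\mathcal X^*$ and set
$$
\delta_k=F(\bar x_k)-F(x^*),\quad u_k=P(x_k-x^*+kv_k),\quad a_k=Qz_k+\nabla f(x^*).
$$
We use the nonnegative energy
$$
V_k=(k+1-\theta)\delta_k+\frac{\|u_{k+1}\|^2}{4\tau}+\frac{k+2}{4}\langle a_{k+1},H^+a_{k+1}\rangle.
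$$
Its first two terms are modeled on the usual energy for Nesterov's method [10].

**Lemma 2.** *The iterates are bounded, $v_k\to0$, and $Pz_k\to0$. For each fixed $M$,*
$$
\Delta V_k\le2e_k^M+o(1). \tag{7}
$$

*Proof.* Write $p_k=\bar x_k-x^*$. The first term of $V_k$ has increment $\delta_k+(k-\theta)\Delta\delta_k$. Convexity gives
$$
\begin{aligned}
\delta_k&\le\langle g_k+w_k,p_k\rangle-\tfrac12\langle p_k,Hp_k\rangle,\\
\Delta\delta_k&\le\langle g_k+w_k,\Delta\bar x_k\rangle-\alpha_{k-1}\beta_k^M.
\end{aligned}
$$
The second line uses the subgradient inequality for $g_k$, tested at $\bar x_{k-1}+\alpha_{k-1}q$. Moreover,
$$
\Delta\bar x_k=Pv_k-\tau\theta\alpha_{k-1}P(g_{k-1}-z_{k-1})+\alpha_kr_k+O(\alpha_k^2). \tag{8}
$$

By (3), $u_{k+1}=u_k-2\tau Pg_k$. So the second term of $V_k$ has increment
$$
-\langle Pg_k,p_k\rangle-(k-\theta)\langle g_k,Pv_k\rangle+\tau\|Pg_k\|^2.
$$

By Lemma 1, $Qp_k$ is bounded, $a_k=-Hp_k+O(\alpha_k)$, and $\Delta a_{k+1}=\alpha_k(Qg_k+w_k)+O(\alpha_k^2)$. So the third term has increment
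$$
-\langle Qg_k+w_k,p_k\rangle+\tfrac14\langle p_k,Hp_k\rangle+O(\alpha_k).
$$

Add the three increments. Both $(k-\theta)\alpha_k$ and $(k-\theta)\alpha_{k-1}$ equal $2+O(1/k)$, so
$$
\Delta V_k\le2e_k^M+2\tau\theta\langle g_k,Pz_{k-1}\rangle+O(1/k).
$$
Thus $V_k=O(k)$. It follows that $\delta_k$ is bounded, hence so are $\bar x_k$ and $x_k=(\bar x_k+\theta x_{k-1})/(1+\theta)$. Also $u_k=O(\sqrt k)$, so $Pv_k=-\tau Pz_k\to0$. Together with $Qv_k\to0$, this proves all the claims. ∎

An error of order one in (7) is exactly large enough to prevent $\delta_k\to0$. We must therefore control its long-run average.

### C. Stationary limits

The states $(\psi_k,g_k,w_k,y_k)$ lie in a compact metric space $\mathcal K$, where functions carry the topology of locally uniform convergence. Let $\Omega\subset\mathcal K^{\mathbb Z}$ consist of all limits of
$$
(\psi_{k+j},g_{k+j},w_{k+j},y_{k+j})_{j\in\mathbb Z}
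$$
along subsequences $k\to\infty$. This set is compact and shift-invariant. We index its coordinates by $j$, reserving $k$ for the algorithm.

On $\Omega$ we have $\psi_j(0)=0$ and $g_j\in\partial\psi_j(0)$, and $w_j=w$ does not depend on $j$. Define $r_j$ and $e_j^M$ by (4) and (6). They are continuous functions of two consecutive states. As $M\to\infty$, $e_j^M$ decreases to a limit $e_j$, in which $\beta_j^M$ is replaced by the convex conjugate $\psi_{j-1}^*(g_j)$.

By (8) and Lemma 2, along a subsequence defining a point of $\Omega$,
$$
\frac{\Delta^2\bar x_{k+j}}{\alpha_k}\longrightarrow d_j:=-\tau Pg_{j-1}-\tau\theta P\Delta g_{j-1}+\Delta r_j. \tag{9}
$$

Fix an ergodic shift-invariant probability measure on $\Omega$. Call a sequence *stationary* if it is obtained by evaluating one almost surely finite measurable function on successive shifts. No integrability is required. We need two observations.

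**(E1)** *A stationary real sequence that almost surely agrees with a definable function of $j$ is a deterministic constant.* The function may depend on the sample. By (O1) the sequence has an extended-real limit, which is constant by ergodicity. Since all terms have the same law, each equals this constant.

**(E2)** *If $a_j\le\Delta\xi_j$, where both sequences are stationary and $a_j$ is bounded above, then $\mathbb Ea_0\le0$.* This follows from Birkhoff's theorem, since $\xi_K/K\to0$ in probability. In particular, a bounded difference $\Delta\xi_j$ has mean zero.

Put $\bar g=\mathbb Eg_0$ and $\tilde g_j=g_j-\bar g$. The next lemma says that the limiting trajectory oscillates about a parabola, along which the magnified regularizer has a fixed shape. It is the only place where tameness is used.

**Lemma 3.** *Suppose $R$ is tame to first order and $\theta>0$. There are a stationary sequence $\eta_j\in\mathbb R^n$ and a deterministic Lipschitz function $\psi$ such that, almost surely,*
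$$
d_j=-\tau P\bar g+\Delta^2\eta_j,\qquad \psi_j(q)=\psi(\eta_j+q)-\psi(\eta_j). \tag{10}
$$

*Proof.* **Step 1: a definable interpolation.** Fix a point of $\Omega$. Refine a subsequence defining it so that $\bar x_k\to x^\circ$. Define $q_j$ by $q_{-1}=q_0=0$ and $\Delta^2q_j=d_j$. Then
$$
\bar x_{k+j}=\bar x_k+j\Delta\bar x_k+\alpha_k(q_j+o(1)).
$$
The functions
$$
(t,q)\longmapsto\frac{R^\circ(\bar x_k+t\Delta\bar x_k+\alpha_kq)-R^\circ(\bar x_k+t\Delta\bar x_k)}{\alpha_k}
$$
belong to one definable family. Since $\Delta\bar x_k\to0$, replacing $R^\circ$ by $R$ changes them by $o(1)$ pointwise. By (O2), their limit along a nonprincipal ultrafilter is a definable function $\Psi(t,q)$, convex and $G$-Lipschitz in $q$. At integers,
$$
\Psi(j,q)=\psi_j(q-q_j)-\psi_j(-q_j). \tag{11}
$$

**Step 2: directions in which subgradients can vary.** The closure of $\operatorname{dom}\psi_j^*$ has support function
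$$
\lim_{s\to\infty}\psi_j(sq)/s=\lim_{s\to\infty}\Psi(j,sq)/s.
$$
Applying (E1) for each rational $q$ shows that this closure is a fixed compact convex set $Z$. Let $U$ be the linear space parallel to its affine hull. Since $g_j\in Z$, we have $\tilde g_j\in U$.

Take $g,g'$ in the relative interior of $Z$, where every $\psi_j^*$ is finite. Conjugating (11) gives
$$
\Psi(j,\cdot)^*(g)-\Psi(j,\cdot)^*(g')=\langle g-g',q_j\rangle+\psi_j^*(g)-\psi_j^*(g').
$$
The second difference of the left side is definable in $j$, and that of the right side is stationary. By (E1) it is constant.

Write $a_j\simeq a'_j$ if $a_j-a'_j$ is the second difference of a stationary sequence. The vectors $g-g'$ span $U$, so we have shown
$$
\langle s,d_j\rangle\simeq\text{constant}\qquad\text{for each }s\in U. \tag{12}
$$

**Step 3: all directions.** Let $B=\tau\theta P+H^+$, which is positive definite. From (4) and (9),
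$$
d_j\simeq-\tau P\bar g-\tau P\tilde g_{j-1}-B\Delta\tilde g_{j-1}. \tag{13}
$$
Choose a $B$-orthonormal basis of $U$ that diagonalizes the quadratic form $\tau P$. Let $s$ be a basis vector, let $\mu=\tau\|Ps\|^2$, and let $\gamma_j$ be the coefficient of $s$ in $\tilde g_j$. By (12) and (13),
$$
\mu\gamma_j+\Delta\gamma_j=\Delta^2\xi_j+c
$$
for a stationary $\xi_j$ and a constant $c$. The left side is bounded with mean zero, so $c=0$ by (E2).

If $\mu=0$, then $Ps=0$ and $\Delta\gamma_j\simeq0$. If $\mu>0$, then $\gamma_j=\Delta Y_j$ for the stationary sequence $Y_j=(\Delta\xi_j-\gamma_j)/\mu$. Substituting back gives $\gamma_j=\Delta^2(\xi_j-Y_j)/\mu\simeq0$.

Summing over the basis yields $P\tilde g_j\simeq0$ and $\Delta\tilde g_j\simeq0$. Now (13) gives the first identity in (10).

**Step 4: the shape is fixed.** By that identity, $q_j-\eta_j=\pi(j)$ for a sample-dependent polynomial $\pi$ of degree at most two. By (11),
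$$
\psi_j(q-\eta_j)-\psi_j(-\eta_j)=\Psi(j,\pi(j)+q)-\Psi(j,\pi(j)).
$$
The left side is stationary and the right side is definable in $j$. By (E1) it equals a constant $\psi(q)$, first for rational $q$ and then for all $q$ by continuity. Since $\psi_j(0)=0$, the second identity follows. ∎

### D. Summary and convergence

**Theorem 1.** *Let $R$ be convex, Lipschitz and tame to first order, and let $\mathcal X^*$ be nonempty and bounded. Suppose $\theta\in[1/2,1]$ and (2) holds. Then, for every initial point and every choice of subgradients, Algorithm 1 satisfies*
$$
F(x_k)\to\min F,\qquad \operatorname{dist}(x_k,\mathcal X^*)\to0.
$$

*Proof.* We first show $\mathbb Ee_0\le0$ under each ergodic measure on $\Omega$.

By (9) and (10), $r_j-Q\Delta\eta_j$ does not depend on $j$. By ergodicity and (E2), it equals
$$
\bar r:=\mathbb Er_0=-H^+(\bar g+w).
$$
The same equations show that $\nu_j:=P\Delta\eta_j+\tau\theta Pg_{j-1}$ satisfies $\nu_{j+1}=\nu_j-\tau P\tilde g_j$.

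Testing the conjugate at $q=\Delta\eta_j$ and using (10) gives
$$
\psi_{j-1}^*(g_j)\ge\langle g_j,\Delta\eta_j\rangle-\Delta[\psi(\eta_j)].
$$
Consequently,
$$
\begin{aligned}
e_j&\le\Delta[\psi(\eta_j)]+\langle g_j,\bar r\rangle+\langle w,r_j\rangle-\langle g_j,\nu_j\rangle+\tfrac\tau2\|Pg_j\|^2\\
&=\Delta\Big[\psi(\eta_j)+\frac{\|\nu_{j+1}\|^2}{2\tau}-\langle P\bar g,\eta_j\rangle\Big]\\
&\quad+\langle g_j,\bar r\rangle+\langle w,r_j\rangle+\tau\langle P\bar g,\tilde g_j-\theta g_{j-1}\rangle+\tfrac\tau2\|P\bar g\|^2.
\end{aligned}
$$
The bracket is stationary, the last line is bounded, and $e_j$ is bounded above. By (E2),
$$
\mathbb Ee_0\le-\langle\bar g+w,H^+(\bar g+w)\rangle-\tau\big(\theta-\tfrac12\big)\|P\bar g\|^2\le0.
$$
By ergodic decomposition, $\mathbb Ee_0\le0$ under every invariant measure on $\Omega$.

Now extend the actual state sequence arbitrarily to negative indices. Choose $K\to\infty$ so that $V_K/K$ tends to its upper limit and the empirical measures of the first $K$ shifts converge weakly. The limit measure is invariant and supported on $\Omega$. By (7) and continuity of $e_0^M$,
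$$
\limsup_K V_K/K\le2\,\mathbb Ee_0^M\qquad\text{for every }M.
$$
Letting $M\to\infty$ and using monotone convergence gives $V_K/K\to0$. Hence $\delta_K\to0$. The iterates are bounded and $\bar x_k-x_k\to0$, so both conclusions follow. ∎

In particular, scheme (S2) converges for every regularizer listed in Section II.

### E. Connections to other methods

For $A=0$, equation (3) says that $x_k$ is the running mean of a sequence taking subgradient steps of constant size $2\tau$. When $\theta=0$, this is the averaging structure of Nesterov and Shikhman [11], whose guarantee uses a scale of order $k^{-1/2}$. In the variable $(k+1)x_k$, it also has the form of a second-order sigma-delta recursion [12].

Tameness [13] and occupation measures [14] have been used to analyze nonconvex subgradient methods with vanishing steps. In those analyses convex functions need no tameness assumption, because they already satisfy the required chain rule. Here the errors must be resolved at the scale of a single step, and Theorem 3 shows that convexity does not suffice.

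Bolte, Combettes and Pauwels [15] showed that Frank-Wolfe iterates can fail to converge while their costs converge. In the examples below, the cost itself fails to approach its minimum.

## IV. Counterexamples

### A. Too little over-relaxation

Taking $\theta=0$ saves one image-sized array [1]. With a constant step-size, that saving can cost convergence.

**Theorem 2.** *Let $A=0$, $R(x)=|x|$ on $\mathbb R$, $\theta\in[0,1/4]$ and $x_0=\tau/2$. Then $x_{2m(m+1)}=x_0$ for every integer $m\ge0$.*

*Proof.* Put $\xi_k=(k+1)x_k/(2\tau)$. Then $\xi_{-1}=0$, $\xi_0=1/4$ and $\Delta^2\xi_{k+1}=-g_k$. For $k\ge1$, $\bar x_k$ has the sign of $\xi_k+\theta_k\Delta\xi_k$, where
$$
\theta_k=\frac{\theta(k+1)}{k-\theta}\le\frac{k+1}{4k-1}.
$$
Split the indices into consecutive blocks of lengths $r=1,2,\dots$, and prescribe $g_k=(-1)^{r-1}$ on block $r$. We check that these are the signs the algorithm selects.

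By induction, $g_k\Delta\xi_k$ takes the values $(2r-1)/4-i$, $0\le i<r$, on block $r$. They sum to $r/4$. Thus $g_k\xi_k$ equals $\lceil r/2\rceil/4$ at the last index of the block and $(2r-1-\lfloor r/2\rfloor)/4$ at the first. By concavity, $g_k\xi_k\ge r/8$ throughout the block.

For $r\ge2$ we have $k+1\ge r$, so
$$
g_k(\xi_k+\theta_k\Delta\xi_k)\ge\frac r8-\frac{(k+1)(2r-3)}{4(4k-1)}=\frac{6(k+1)-5r}{8(4k-1)}>0.
$$
The sign at $k=0$ is also correct. Finally, $r=2m+1$ and $i=m$ give $k=2m(m+1)$ and $\xi_k=(k+1)/4$. ∎

### B. A norm for which the algorithm fails

**Theorem 3.** *Let $A=(0,\dots,0,1)\in\mathbb R^{1\times7}$ and $W=1$. For any $\tau,\sigma>0$ and $\theta\in[0,1]$ satisfying (2), there are a norm $R$ on $\mathbb R^7$, a measurement $b$, and an initial point such that $R$ is differentiable at every $\bar x_k$ and*
$$
\liminf_kF(x_k)>\min F.
$$

We prescribe a trajectory and interpolate its subgradients by a convex function, as in constructions of cycles for momentum methods [16]. A rotation that never decays requires subgradients that violate convexity between nearby iterations. Two fast oscillations will supply enough slack to remove those violations.

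*Proof.* We build three unmeasured components. In each, a sequence $x_k$ determines $\bar x_k$, and determines $g_k$ through (3) with $P=I$. Given a function $\phi$, define
$$
l_j(p)=\phi(\bar x_j)+\langle g_j,p-\bar x_j\rangle,\qquad S_{ij}=l_i(\bar x_i)-l_j(\bar x_i).
$$
Write $\kappa=\min(i,j)$. The letter $c$ denotes positive constants independent of $i,j$.

**Component 1: period two.** Let
$$
x_k=(-1)^k(1+2^{-k})/(k+1).
$$
Both $\bar x_k$ and $g_k$ have sign $(-1)^k$. We have $2\tau|g_0|=11/2$, and $2\tau|g_k|=4+9\cdot2^{-k-1}$ for $k\ge1$. Along each parity, $|g_k|$ decreases strictly to $2/\tau$ and $|\bar x_k|$ decreases strictly to zero.

There is therefore a strictly convex $\phi$ with $\phi(0)=0$, $\phi'(\bar x_k)=g_k$ and $\phi(p)\ge2|p|/\tau$. For this component, $S_{ij}\ge0$, and
$$
S_{ij}\ge\frac4\tau|\bar x_i|\ge\frac4{\tau(i+1)}\qquad\text{if }i-j\text{ is odd}.
$$
Also $l_j(0)<0$ and $l_j(0)=O(1/j)$. Each $\bar x_k$ is isolated from the other query points. So, for any fixed $k_0$, strict convexity bounds $S_{ij}$ below by a positive constant over all $i\ne j$ with $\kappa<k_0$.

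**Component 2: period four.** Let $x_k=s_k/(k+1)$, where $s_k$ repeats $1,1,-1,-1$, and let $\phi(p)=|p|/\tau$. For $k\ge2$,
$$
g_k=s_k/\tau,\qquad s_k\bar x_k\ge\frac{k-\theta}{k(k+1)}\ge\frac1{3k}.
$$
For $i,j\ge2$ it follows that $l_j(0)=0$ and $S_{ij}\ge0$, with $S_{ij}\ge2/(3\tau i)$ when $|i-j|=2$.

**Component 3: rotation.** Identify $\mathbb R^4$ with $\mathbb C^2$. Let $\omega_1=4$, $\omega_2=4\sqrt2$, $\vartheta(s)=\pi/4+(1+s)^{-1/2}$, and
$$
x_k=X(\sqrt k),\qquad X(s)=\Big(\frac{\cos\vartheta(s)}{\omega_1}e^{\mathrm i\omega_1s},\ \frac{\sin\vartheta(s)}{\omega_2}e^{\mathrm i\omega_2s}\Big).
$$
Put $\Lambda=\operatorname{diag}(\omega_1^2,\omega_2^2)/(8\tau)$ and $\phi(p)=\frac12\|p\|_\Lambda^2$. Then $\phi(x_k)=1/(16\tau)$ for every $k$.

Let $\dot x_k=X'(\sqrt k)/(2\sqrt k)$. Its $\Lambda$-norm is $(c_0+o(1))/\sqrt k$ for some $c_0>0$. Taylor expansion of (3), using $\vartheta'(s)=O(s^{-3/2})$, gives
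$$
\begin{aligned}
\hat x_k:=\Lambda^{-1}g_k&=x_k-\operatorname{diag}(6/\omega_1^2,6/\omega_2^2)\,\dot x_k+O(k^{-3/4}),\\
\bar x_k&=x_k+\theta\dot x_k+O(k^{-1}).
\end{aligned} \tag{14}
$$
In particular, $l_j(0)=-1/(16\tau)+O(j^{-1/2})$. Completing the square gives
$$
S_{ij}=\tfrac12\|\bar x_i-\hat x_j\|_\Lambda^2-\tfrac12\|\bar x_j-\hat x_j\|_\Lambda^2.
$$

Set $\ell=c_0/\sqrt\kappa$. We claim that, for large $\kappa$,
$$
\|x_i-x_j\|_\Lambda\ge3\ell\qquad\text{if }|i-j|\ge4. \tag{15}
$$
Put $s=\sqrt\kappa$ and $T=|\sqrt i-\sqrt j|$, so $T\ge(2-o(1))/s$. There are three cases.

- If $T\le T_0$, for a small fixed $T_0$, boundedness of $X''$ gives a distance of at least $1.8c_0T\ge3\ell$.
- If $T_0\le T\le s^{3/4}$, use $|m\sqrt2-m'|\ge1/(m\sqrt2+m')$ for nonnegative integers $m,m'$ not both zero. It implies $|e^{\mathrm i\omega_1T}-1|+|e^{\mathrm i\omega_2T}-1|\ge c/T$. The distance is at least $cs^{-3/4}$.
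- If $T\ge s^{3/4}$, then $\vartheta(s)-\vartheta(s+T)\ge cs^{-3/4}$. The moduli of the first coordinates differ by at least $cs^{-3/4}$.

Since $\ell=c_0/s$, this proves (15).

Because $\theta+6/\omega_1^2\le11/8$, (14) gives, for large $\kappa$,
$$
\|\bar x_j-\hat x_j\|_\Lambda\le1.4\ell,\qquad
\|\bar x_i-\hat x_j\|_\Lambda\ge\|x_i-x_j\|_\Lambda-1.4\ell.
$$
Thus $S_{ij}\ge-\ell^2$, and $S_{ij}\ge0.3\ell^2$ if $|i-j|\ge4$. Fix $k_0\ge2$ so that these bounds hold for $\kappa\ge k_0$, and $l_j(0)\le0$ for $j\ge k_0$.

**Combining the components.** Replacing $x_k$ by $\epsilon x_k$ and $\phi$ by $\epsilon^2\phi(\cdot/\epsilon)$ multiplies $S_{ij}$ and $l_j(0)$ by $\epsilon^2$. Take the direct sum of the components with scales $1,\epsilon_2,\epsilon_3$, where $0<\epsilon_3\ll\epsilon_2\ll1$.

All the $S_{ij}$ are bounded, so component 1 dominates when $\kappa<k_0$. It also makes $l_j(0)<0$ for $j<k_0$. When $\kappa\ge k_0$, component 1 dominates at lags 1 and 3, component 2 dominates at lag 2, and component 3 is positive at all larger lags.

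We obtain bounded sequences $x_k,g_k\in\mathbb R^6$ satisfying (3), and affine functions $l_j$ with gradients $g_j$, such that
$$
l_i(\bar x_i)-l_j(\bar x_i)\ge\frac c{1+\kappa}\qquad(i\ne j), \tag{16}
$$
$$
l_j(0)\le0,\qquad l_j(0)=l_\infty+O(j^{-1/2}),\qquad l_j(\bar x_j)\to\rho:=\frac{\epsilon_3^2}{16\tau}>0. \tag{17}
$$

**The measured coordinate.** Choose $C$ so that $l_j(\bar x_i)+C\ge2$ and $l_j(0)+C\ge2$ for all $i,j$. For a large number $Y$, put
$$
\gamma_j=\frac{l_j(0)+C}{Y},\qquad b=Y+\frac{l_\infty+C}{Y}.
$$
Run the seventh coordinate $h_k$ of Algorithm 1 from $h_0=Y$, with prescribed subgradients $\gamma_k$.

The rescaled sequence $Y(h_k-Y)$ does not depend on $Y$. Its $z$-variable is a weighted mean of the numbers $l_j(0)+C$, with weights proportional to $j+1$, and so equals $l_\infty+C+O(k^{-1/2})$. Stability of (5) therefore gives
$$
\bar h_k=Y(1+\varepsilon_k),\qquad |\varepsilon_k|\le\frac{C'}{Y^2\sqrt{k+1}}, \tag{18}
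$$
with $C'$ independent of $Y$.

Define the linear forms $L_j(p,h)=\langle g_j,p\rangle+\gamma_jh$. At the $i$th query point,
$$
L_j(\bar x_i,\bar h_i)=l_j(\bar x_i)+C+\varepsilon_i(l_j(0)+C).
$$
By (17) and (18), $|\varepsilon_i(l_i(0)-l_j(0))|=O\big(Y^{-2}/(1+\kappa)\big)$. For large $Y$, all the values $L_j(\bar x_i,\bar h_i)$ are therefore at least one. By (16), $L_i$ exceeds every other $L_j$ at this point by at least $c/(i+1)$.

**The norm.** Set
$$
R(p,h)=\max\Big\{\sup_j|L_j(p,h)|,\ \delta\|(p,h)\|_\infty\Big\}, \tag{19}
$$
where $\delta>0$ is so small that the second entry is at most $1/2$ at every query point. The forms $L_j$ are uniformly bounded, so $R$ is a norm, and it coincides with $L_i$ near the $i$th query point. By induction, Algorithm 1 follows the prescribed trajectory.

Finally, (17) and (18) give
$$
R(\bar x_k,\bar h_k)\to C+\rho,\qquad \limsup_kR(0,\bar h_k)\le C.
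$$
These two points have the same data-fit, so the cost gap at the query points has lower limit at least $\rho$. The distance between iterates and query points tends to zero, which completes the proof. ∎

Keeping only the forms with $j\le K$ in (19) leaves the first $K$ iterations unchanged and cannot increase $\min F$. The resulting norms are polyhedral and uniformly equivalent to the Euclidean norm. Thus no convergence rate in Theorem 1 can be uniform over such norms, even in dimension seven with fixed data and a fixed initial point.

## V. Conclusion

With a constant primal step-size, convergence of PDFW depends on more than convexity of the regularizer. For $\theta\ge1/2$ it converges for all Lipschitz convex regularizers that are tame to first order, including the common non-polyhedral imaging penalties. For every $\theta\in[0,1]$ it can fail on a norm in dimension seven, and for $\theta\le1/4$ it can fail on the absolute value. Our convergence proof gives no rate, and the counterexamples use specific initial points. Rates for particular non-polyhedral penalties, behavior from random initial points, and the range $1/4<\theta<1/2$ for tame regularizers are not settled here.
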